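# A Short Proof of a Strong Stationarity Theorem for Mathematical Programs with Vanishing Constraints Using Directional Convexificators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mohapatra, Sachan and Laha proved that a local minimizer of a possibly discontinuous mathematical program with vanishing constraints (MPVC) is strongly stationary in terms of directional convexificators. They assume a generalized Abadie constraint qualification, a locally star-shaped feasible set, a bounded upper regular directional convexificator of the objective, and three convexity and closure conditions on cones. We give a short, self-contained proof. Stationarity means that a certain closed convex set contains the origin, and we show directly that its point of least norm is zero. The argument uses one elementary lemma in place of the calculus of polar cones, and it does not need upper regularity. Two examples illustrate its scope.

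**Keywords:** vanishing constraints; directional convexificators; strong stationarity; Abadie constraint qualification; nearest point

**MSC:** 49J52; 90C30; 90C46

## 1. Introduction

The study of MPVCs began with Achtziger and Kanzow [1], who obtained strong stationarity for smooth data under the Abadie constraint qualification (ACQ). The convexificators of Jeyakumar and Luc [2] allow such results to be carried over to nonsmooth data. This was done for equilibrium constraints by Ansari Ardali et al. [3] and for vanishing constraints by Hu et al. [4].

To handle discontinuous functions, Dempe and Pilecka [5] restricted the defining inequalities of a convexificator to directions of continuity. The resulting directional convexificators were applied to equilibrium constraints by Lafhim and Kalmoun [6] and by Gadhi and Ohda [7], and to switching constraints by Gadhi and Amrani Zerrifi [8]. The last two papers work with upper semi-regular convexificators.

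For MPVCs, the main result in this setting is the strong stationarity theorem of Mohapatra, Sachan and Laha ([9], Theorem 1). Their proof, the only one we know, follows [6]. It combines a description of the tangent cone of a locally star-shaped set [10], a separation lemma from [6], the formula for the polar of an intersection, the bipolar theorem, and rules for closures of sums.

Our aim is to prove the same theorem without citing any of these results. We take the shortest vector in the set that should contain the origin. If it were nonzero, its negative would be a limit of feasible directions of uniform descent, which is impossible at a local minimizer. All hypotheses of [9] are kept except upper regularity, which is not needed.

The ideas behind this argument are classical. The nearest point gives the usual geometric proof of Farkas' lemma (see Kager [11]) and underlies Moreau's decomposition [12]. Its negative is the steepest descent direction of minimax theory [13]. Separating the subdifferential of the objective directly from the cone of multiplier terms is also a known plan. Mishra and Singh ([14], Theorem 2), building on [3], use it for equilibrium constraints with a locally Lipschitz, tangentially convex objective. Our contribution is to show that a single nearest-point lemma suffices in the discontinuous setting, where it also places the descent direction in the cone of continuity directions.

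Section 2 contains the definitions and the lemma. Section 3 formulates the problem, proves the theorem, and gives two corollaries with examples. Section 4 concludes.

## 2. Preliminaries

We work in $\mathbb R^n$ with the Euclidean inner product and norm. All cones contain the origin. For $A\subseteq\mathbb R^n$, we write $\operatorname{co}A$, $\operatorname{cl}A$ and $\operatorname{cone}A$ for the convex hull, the closure and the generated convex cone, and

$$A^\circ:=\{d:\langle a,d\rangle\le 0\ \ \forall a\in A\}.$$

We use two standard facts: the convex hull of a compact subset of $\mathbb R^n$ is compact ([15], Theorem 17.2), and the sum of a compact set and a closed set is closed.

The cone of feasible directions and the tangent cone of $A$ at $\bar\zeta\in A$ are

$$D(A,\bar\zeta):=\{d:\bar\zeta+td\in A\ \text{for all sufficiently small } t>0\},$$

$$T(A,\bar\zeta):=\{d:\exists\, t_\nu\downarrow0,\ \exists\, d_\nu\to d,\ \ \bar\zeta+t_\nu d_\nu\in A\}.$$

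The normal cone is $N_A(\bar\zeta):=T(A,\bar\zeta)^\circ$. If $A$ is a closed cone, then $T(A,0)=A$ by definition, so $N_A(0)=A^\circ$.

**Definition 1** ([16])**.** *A set $A$ is locally star-shaped at $\bar\zeta\in A$ if $\zeta-\bar\zeta\in D(A,\bar\zeta)$ for every $\zeta\in A$.*

This holds, in particular, when $A$ contains the whole segment from $\bar\zeta$ to each of its points.

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $\bar\zeta$. Its Dini derivatives $\varphi^-(\bar\zeta,d)$ and $\varphi^+(\bar\zeta,d)$ are the lower and upper limits of $(\varphi(\bar\zeta+td)-\varphi(\bar\zeta))/t$ as $t\downarrow0$. Its cone of continuity directions is

$$\mathcal D_\varphi:=\{d:\varphi(\bar\zeta+td)\to\varphi(\bar\zeta)\ \text{as } t\downarrow0\}.$$

**Definition 2** ([5])**.** *A closed set $\partial^*\varphi\subseteq\mathbb R^n$ is a directional upper convexificator of $\varphi$ at $\bar\zeta$ if*

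$$\varphi^-(\bar\zeta,d)\le\sup_{\xi\in\partial^*\varphi}\langle\xi,d\rangle\qquad\forall d\in\mathcal D_\varphi .$$

*It is upper regular if this supremum equals $\varphi^+(\bar\zeta,d)$ for all $d\in\mathcal D_\varphi$.*

Taking $d=0$ shows that $\partial^*\varphi\neq\emptyset$. Since $\varphi^-\le\varphi^+$, every upper regular directional convexificator is a directional upper convexificator.

The following form of the projection inequality is our only tool.

**Lemma 1.** *Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $K\subseteq\mathbb R^n$ be a closed convex cone. Then there is $d\in K^\circ$ such that*

$$-d\in C+K\qquad\text{and}\qquad\langle c,d\rangle\le-\|d\|^2\quad\forall c\in C.$$

**Proof.** The set $C+K$ is nonempty, closed and convex. Let $p$ be its point of least norm. For $x\in C+K$, the function $t\mapsto\|p+t(x-p)\|^2$ on $[0,1]$ is smallest at $t=0$, so $\langle x-p,p\rangle\ge0$. Taking $x=p+k$ with $k\in K$ gives $\langle k,p\rangle\ge0$. Taking $x=c\in C$ gives $\langle c,p\rangle\ge\|p\|^2$. Put $d:=-p$. □

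## 3. Problem Formulation and Optimality Conditions

### 3.1. Problem Formulation

The MPVC is the problem

$$
\begin{aligned}
\min\ f(\zeta)\quad\text{s.t.}\quad & g_i(\zeta)\le0\ \ (i\in M),\qquad h_j(\zeta)=0\ \ (j\in I_h),\\
& H_k(\zeta)\ge0,\qquad G_k(\zeta)H_k(\zeta)\le0\ \ (k\in L),
\end{aligned}\tag{1}
$$

where the index sets are finite and the constraint functions are real-valued on $\mathbb R^n$. No continuity is assumed, and $f$ may take the value $+\infty$. Let $S$ be the feasible set, and fix $\bar\zeta\in S$ with $f(\bar\zeta)$ finite. All convexificators and continuity directions are taken at $\bar\zeta$.

Put $I_g:=\{i\in M:g_i(\bar\zeta)=0\}$. Split $L$ into $I_{+0},I_{+-},I_{0+},I_{0-},I_{00}$, where the first subscript is the sign of $H_k(\bar\zeta)$ and the second is the sign of $G_k(\bar\zeta)$. Put $I_0:=I_{0+}\cup I_{0-}\cup I_{00}$. Consider the indexed families

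$$\mathcal F:\quad g_i\ (i\in I_g),\quad \pm h_j\ (j\in I_h),\quad G_k,\ \pm H_k\ (k\in L),$$

$$\mathcal A:\quad g_i\ (i\in I_g),\quad \pm h_j\ (j\in I_h),\quad G_k\ (k\in I_{+0}),\quad H_k\ (k\in I_{0+}),\quad -H_k\ (k\in I_0).$$

Given directional upper convexificators of the members of $\mathcal A$, set

$$\Gamma:=\bigcup_{\varphi\in\mathcal A}\operatorname{co}\partial^*\varphi .$$

This is the set $\Gamma(\bar\zeta)$ of [9]. The next two definitions are those of [9] in this notation.

**Definition 3.** *The generalized standard ACQ (GS-ACQ) holds at $\bar\zeta$ if $\Gamma^\circ\subseteq T(S,\bar\zeta)$.*

**Definition 4.** *The point $\bar\zeta$ is generalized weakly stationary (GW-stationary) if there are $\lambda_\varphi\ge0$, $\varphi\in\mathcal F$, such that*

$$0\in\operatorname{co}\partial^*f+\sum_{\varphi\in\mathcal F}\lambda_\varphi\operatorname{co}\partial^*\varphi+N_{\mathcal D_f}(0),\tag{2}$$

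*where terms with zero multiplier are omitted, and*

$$
\begin{aligned}
&\lambda_{H_k}=\lambda_{-H_k}=0\quad(k\in I_{+0}\cup I_{+-}),\qquad \lambda_{-H_k}\ge\lambda_{H_k}\quad(k\in I_{0-}),\\
&\lambda_{G_k}=0\quad(k\in I_{+-}\cup I_{0+}\cup I_{0-}).
\end{aligned}\tag{3}
$$

*It is generalized Mordukhovich stationary (GM-stationary) if, in addition, $\lambda_{G_k}(\lambda_{-H_k}-\lambda_{H_k})=0$ for all $k\in I_{00}$. It is generalized strongly stationary (GS-stationary) if (2) and (3) hold together with*

$$\lambda_{G_k}=0,\qquad\lambda_{-H_k}\ge\lambda_{H_k}\qquad(k\in I_{00}).\tag{4}$$

### 3.2. Necessary Optimality Conditions

The following is ([9], Theorem 1), except that $\partial^*f$ is not required to be upper regular.

**Theorem 1.** *Let $\bar\zeta$ be a local minimizer of (1). Let $f$ and the members of $\mathcal A$ have directional upper convexificators at $\bar\zeta$, with $\partial^*f$ bounded. Suppose that $S$ is locally star-shaped at $\bar\zeta$ and that*

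*(A1) $\mathcal D_f$ is closed and convex;*

*(A2) $\operatorname{cone}\Gamma+N_{\mathcal D_f}(0)$ is closed;*

*(A3) $\operatorname{cl}\big(D(S,\bar\zeta)\cap\mathcal D_f\big)=\big(\operatorname{cl}D(S,\bar\zeta)\big)\cap\mathcal D_f$.*

*If GS-ACQ holds at $\bar\zeta$, then $\bar\zeta$ is GS-stationary.*

**Proof.** By (A1), $N_{\mathcal D_f}(0)=\mathcal D_f^\circ$. Put

$$C:=\operatorname{co}\partial^*f,\qquad K:=\operatorname{cone}\Gamma+\mathcal D_f^\circ .$$

The set $C$ is nonempty, compact and convex, and $K$ is a closed convex cone by (A2). Let $d$ be the vector given by Lemma 1. We show that $d=0$.

First, $d\in\Gamma^\circ\cap\mathcal D_f$. Indeed, $d\in K^\circ\subseteq\Gamma^\circ$. Lemma 1, applied to $\{-d\}$ and $\mathcal D_f$, gives $r\in\mathcal D_f^\circ$ with $d-r\in\mathcal D_f$ and $\|r\|^2\le\langle d,r\rangle$. Since $r\in K$ and $d\in K^\circ$, we have $\langle d,r\rangle\le0$. Hence $r=0$ and $d\in\mathcal D_f$.

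By GS-ACQ, there are $t_\nu\downarrow0$ and $d_\nu\to d$ with $\bar\zeta+t_\nu d_\nu\in S$. Each $d_\nu$ lies in $D(S,\bar\zeta)$, because $S$ is locally star-shaped. So (A3) provides $e_\nu\in D(S,\bar\zeta)\cap\mathcal D_f$ with $e_\nu\to d$. Local minimality, Definition 2 and Lemma 1 give, in this order,

$$0\le f^-(\bar\zeta,e_\nu)\le\max_{c\in C}\langle c,e_\nu\rangle\le-\|d\|^2+\|e_\nu-d\|\max_{c\in C}\|c\|.$$

Letting $\nu\to\infty$ yields $d=0$. Since $-d\in C+K$, we obtain

$$0\in\operatorname{co}\partial^*f+\operatorname{cone}\Gamma+N_{\mathcal D_f}(0).$$

It remains to read off the multipliers. A point of $\operatorname{cone}\Gamma$ is a finite nonnegative combination of points of the convex sets $\operatorname{co}\partial^*\varphi$, $\varphi\in\mathcal A$. Merging the terms that come from the same set gives (2), with $\lambda_\varphi=0$ for $\varphi\notin\mathcal A$. Thus $\lambda_{G_k}$ vanishes outside $I_{+0}$, $\lambda_{H_k}$ vanishes outside $I_{0+}$, and $\lambda_{-H_k}$ vanishes outside $I_0$. This implies (3) and (4). □

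**Remark 1.** *Some separation argument, such as Lemma 1, must occur in every proof, because the theorem contains the bipolar theorem. To see this, let $K_0$ be a closed convex cone, let $b\in K_0^{\circ\circ}$, and let $B$ be the closed unit ball. Minimize $-\langle b,\zeta\rangle$ subject to the single constraint $g(\zeta):=\max_{\xi\in K_0\cap B}\langle\xi,\zeta\rangle\le0$. All hypotheses hold at $\bar\zeta=0$, with $\partial^*f=\{-b\}$, $\Gamma=K_0\cap B$ and $S=\Gamma^\circ=K_0^\circ$. Inclusion (2) then gives $b\in K_0$.*

Local star-shapedness, (A3) and GS-ACQ served only to produce the vectors $e_\nu$. The same proof therefore gives the following.

**Corollary 1.** *Theorem 1 remains true if local star-shapedness, (A3) and GS-ACQ are replaced by the single condition*

$$\Gamma^\circ\cap\mathcal D_f\subseteq\operatorname{cl}\big(D(S,\bar\zeta)\cap\mathcal D_f\big).\tag{5}$$

The next example is covered by Corollary 1 but not by ([9], Theorem 1).

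**Example 1.** *In $\mathbb R^2$, take one vanishing constraint, with $H(\zeta)=1+\zeta_1$ and $G(\zeta)=\zeta_2-\zeta_1$, and let*

$$f(\zeta)=\begin{cases}\min\{\zeta_1-\zeta_2,\,0\},&\zeta\in\mathbb R^2_+,\\ 1,&\text{otherwise.}\end{cases}$$

*Then $S=\{\zeta_1=-1\}\cup\{\zeta_1>-1,\ \zeta_2\le\zeta_1\}$, the origin is a minimizer, and $\mathcal D_f=\mathbb R_+^2$.*

*The point $(-1,0)$ is feasible but is not a feasible direction, so $S$ is not locally star-shaped at the origin. Moreover, $f^+(0,\cdot)$ takes the values $0,-1,0$ at $(1,0),(0,1),(1,1)$. It is therefore not subadditive on $\mathcal D_f$, and $f$ has no upper regular directional convexificator.*

*We may nevertheless take $\partial^*f=\{(1,-1)\}$ and $\Gamma=\partial^*G=\{(-1,1)\}$. Then $\Gamma^\circ=D(S,0)$, so (5) holds. Condition (A1) is clear, and the cone in (A2) is the closed set $\{x:x_1\le0,\ x_1+x_2\le0\}$. Hence the origin is GS-stationary, and (2) holds with $\lambda_G=1$.*

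A weaker constraint qualification in [9] uses the larger set

$$\Pi:=\Gamma\cup\bigcup_{k\in I_{00}}\big(\operatorname{co}\partial^*G_k\cup\operatorname{co}\partial^*H_k\big).$$

**Corollary 2.** *Suppose that $G_k$ and $H_k$, $k\in I_{00}$, have directional upper convexificators, and that the hypotheses of Theorem 1 hold with $\Pi$ in place of $\Gamma$ in (A2) and in GS-ACQ. Then $\bar\zeta$ is GW-stationary.*

**Proof.** Repeat the proof of Theorem 1 with $\Pi$ in place of $\Gamma$. The only change is that $\lambda_{G_k}$ and $\lambda_{H_k}$ may be positive for $k\in I_{00}$, which (3) permits. □

Under these hypotheses and upper regularity, ([9], Theorem 2) asserts GM-stationarity. The proof given there omits the multipliers $\lambda_{G_k}$, $k\in I_{00}$, when expanding $\operatorname{cone}\Pi$. The following example shows that the stronger conclusion can fail.

**Example 2.** *In $\mathbb R^2$, let*

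$$f(\zeta)=\zeta_2-\zeta_1,\qquad g(\zeta)=\max\{\zeta_1,0\}^2+\zeta_2^2,\qquad H(\zeta)=\zeta_2,\qquad G(\zeta)=\zeta_1 .$$

*Then $S=\mathbb R_-\times\{0\}$ is convex, the origin is a minimizer, and $\mathcal D_f=\mathbb R^2$. Take the gradients as convexificators; they are upper regular. We get $\Pi=\{(0,0),(1,0),(0,1),(0,-1)\}$. Hence $\operatorname{cone}\Pi=\mathbb R_+\times\mathbb R$ is closed and $\Pi^\circ=S=T(S,0)$, so all the hypotheses hold. However, (2) forces $\lambda_G=1$ and $\lambda_{-H}-\lambda_H=1$. The origin is GW-stationary but not GM-stationary.*

## 4. Conclusions

We proved the strong stationarity theorem of [9] by two applications of the projection inequality. The first produces a candidate descent direction, and the second shows that it is a continuity direction of the objective. The proof also shows that upper regularity can be dropped, and that local star-shapedness, (A3) and GS-ACQ can be replaced by the inclusion (5). The form of the constraints enters only when the multipliers are read off, so it would be natural to try the same argument for equilibrium and switching constraints.
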